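# Optimal High-Confidence Quantum Entropy Estimation using $U$-statistics of Growing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many copies of a $d$-dimensional quantum state are needed to estimate its Rényi entropy of integer order $m\ge2$ to accuracy $\varepsilon$ with failure probability $\delta$. Up to constants depending on $m$, the answer is
$$
d^{1-1/m}\,\frac{\ln(1/\delta)}{\varepsilon^2}+d^{2-2/m}\left(\frac{\ln(1/\delta)}{\varepsilon^2}\right)^{1/m}.
$$
This was known for constant $\delta$. For small $\delta$, it improves on the median of repeated runs by a factor as large as $\ln(1/\delta)^{1-1/m}$. Our estimator runs in polynomial time: it uses the median of the roots of a polynomial whose coefficients are quantum $U$-statistics. We extend the construction to every polynomial functional of a state, although the coefficients then need not commute and cannot be measured jointly. As a further application, we show that testing whether a state is maximally mixed takes $\Theta\big((d\sqrt{\ln(1/\delta)}+\ln(1/\delta))/\varepsilon^2\big)$ copies. The same number suffices to certify any known state when $\delta\ge e^{-d/\varepsilon^2}$.

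## 1 Introduction

Learning a property of an unknown state from independent copies is a basic task of quantum learning theory. Its cost is usually stated for a constant probability of failure. Much smaller failure probabilities are needed when many states are examined at once, or when the output serves as a certificate. The standard remedy repeats the experiment $\ln(1/\delta)$ times and takes a median or a majority vote. In this paper, we show that this is wasteful for **Rényi entropy estimation** and for **state certification**, and we construct measurements with the optimal dependence on $\delta$.

**Related work: quantum entropy estimation and certification.** Acharya et al. (2020) proved that, at constant confidence, the Rényi entropy of integer order $m$ has copy complexity $\Theta(d^{1-1/m}\varepsilon^{-2}+d^{2-2/m}\varepsilon^{-2/m})$. The dependence $d^{1-1/m}$ is that of the classical problem (Acharya et al., 2017), while the second term is specific to quantum states. Recent work has turned to non-integer orders and to additive estimation of trace powers (Chen et al., 2025; Chen and Wang, 2026; Wang, 2026). O'Donnell and Wright (2015) showed that mixedness testing takes $\Theta(d/\varepsilon^2)$ copies, and Bădescu et al. (2019) extended the upper bound to the certification of any state. The upper bounds for integer orders and for certification rest on variance calculations. To our knowledge, the best bounds of this kind for small $\delta$ come from repetition, and the optimal dependence on $\delta$ has remained open.

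**Related work: high-confidence inference.** For discrete distributions, Diakonikolas et al. (2018, 2021) showed that repetition is suboptimal for identity, closeness and independence testing. Their statistics are functions of empirical counts, which are unavailable when the eigenbasis is unknown. Joly and Lugosi (2016) study medians of classical $U$-statistics computed on blocks, and Minsker (2022) uses $U$-statistics of growing order to sharpen the median of means. Guţă and Butucea (2010) prove limit theorems for quantum $U$-statistics of fixed order. Two further results are close to our technique. Gopalan and Yehudayoff (2020) derive tail bounds from second moments of elementary symmetric polynomials. In Kerov's central limit theorem, the characters that we use behave like Hermite polynomials (Ivanov and Olshanski, 2002).

**Contributions and outline.** Section 2 states the problems. In Section 3, we collect $U$-statistics of orders up to about $m\ln(1/\delta)$ into one operator-valued polynomial. In Section 4, we bound its second moment by a moment of a Gaussian polynomial, and we prove an operator inequality which separates different values of the functional. Section 5 turns these bounds into tests and estimators for arbitrary polynomial functionals. Our main result, matching upper and lower bounds for the Rényi entropy, is in Section 6. Section 7 treats certification. The external results that we use are stated in Appendix A, limitations are discussed in Appendix B, and all proofs are in Appendix C.

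## 2 Background

**States and measurements.** A state $\rho$ is a positive semidefinite matrix of trace one on $\mathbb C^d$, where $d\ge2$. For an operator $X$ on $n$ copies, we write $\langle X\rangle_\rho=\operatorname{tr}(\rho^{\otimes n}X)$. A measurement is a family of operators $M_j\succeq0$ summing to $I$, and it returns $j$ with probability $\langle M_j\rangle_\rho$. We denote the trace, Hilbert–Schmidt and operator norms by $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and norms of random variables by $\|\cdot\|_{L^p}$. Throughout,
$$
\delta\in(0,1/3],\qquad t=\ln(1/\delta).
$$
The symbols $\lesssim$ and $\gtrsim$ hide constants which depend at most on the order $m$.

**Rényi entropy estimation.** For an integer $m\ge2$, let $S_m(\rho)=\ln(\operatorname{tr}\rho^m)/(1-m)$. We want an estimate which, for every $\rho$, is within $\varepsilon$ of $S_m(\rho)$ with probability at least $1-\delta$. This amounts to estimating $\operatorname{tr}\rho^m$ with relative error of order $\varepsilon$.

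**State certification.** We are given the description of a state $\sigma$ and copies of $\rho$. We must accept if $\rho=\sigma$ and reject if $\|\rho-\sigma\|_1\ge\varepsilon$, each with probability at least $1-\delta$. The case $\sigma=I/d$ is called mixedness testing.

**Weak Schur sampling.** A permutation $\pi$ of the $n$ copies acts by a unitary $R_\pi$. Weak Schur sampling measures the isotypic component of this representation. It returns a partition $\lambda$ of $n$ with at most $d$ rows, with probability
$$
\mathrm{SW}_\rho(\lambda)=\chi^\lambda(1^n)\,s_\lambda(\operatorname{spec}\rho).
$$
Here $\chi^\lambda$ is the irreducible character and $s_\lambda$ is the Schur polynomial. On the component $\lambda$, the average of $R_\pi$ over the permutations of cycle type $\mu$ is the scalar $\chi^\lambda(\mu)/\chi^\lambda(1^n)$. The measurement has efficient circuits (Harrow, 2005).

## 3 Quantum $U$-statistics of growing order

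Let $H$ be a Hermitian operator on $m$ copies. It defines a polynomial on complex matrices and a real functional of the state,
$$
f(A)=\operatorname{tr}(HA^{\otimes m}),\qquad \theta=f(\rho).
$$
Functionals of several unknown states are covered by taking $\rho$ to be their tensor product.

Let $\mathcal S(X)=\frac1{n!}\sum_\pi R_\pi XR_\pi^\dagger$, and fix an integer $k\ge2$ with $mk\le n$. For $0\le j\le k$, the $U$-statistic $U_j=\mathcal S(H^{\otimes j}\otimes I)$ satisfies $\langle U_j\rangle_\rho=\theta^j$. We combine these statistics into an unbiased estimator of $(z-\theta)^k$,
$$
p(z)=\mathcal S\big((zI-H)^{\otimes k}\otimes I\big)=\sum_{j=0}^k\binom kj(-1)^jU_j\,z^{k-j},\qquad z\in\mathbb C. \tag{1}
$$
This polynomial is monic, and $p(z)^\dagger=p(\bar z)$. For $y\in\mathbb R$ and $r>0$, we measure its size near $y$ by the operator
$$
L(y,r)=r^{-2k}\int_0^1p(y+re^{2\pi ix})^\dagger\,p(y+re^{2\pi ix})\,dx.
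$$
Since $p$ is monic, Parseval's identity gives $L(y,r)\succeq I$.

For trace powers, we take $H=(R_\pi+R_\pi^\dagger)/2$ with $\pi$ an $m$-cycle, so that $f(A)=\operatorname{tr}A^m$. Then $U_j$ is the average over the cycle type $(m^j,1^{n-mj})$. In this case the $U_j$ commute, and weak Schur sampling reveals the scalar polynomial
$$
p_\lambda(z)=\sum_{j=0}^k\binom kj(-1)^j\,\frac{\chi^\lambda(m^j,1^{n-mj})}{\chi^\lambda(1^n)}\,z^{k-j}. \tag{2}
$$

## 4 Moment and separation bounds for quantum $U$-statistics

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians, with $\mathbb E|G_{ij}|^2=1$. Define
$$
\xi=\operatorname{tr}(\sqrt\rho\,G),\qquad Z=\sqrt\rho\,G-\xi\rho,\qquad a=\sqrt{e/n}.
$$
Then $\xi$ is a standard complex Gaussian independent of $Z$, and $\operatorname{tr}Z=0$. Our guarantees are expressed through the fluctuation of $f$ under this Gaussian perturbation of the state,
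$$
\gamma=\gamma_k(\rho)=\big\|f(\rho+aZ)-f(\rho)\big\|_{L^{2k}}.
$$

The first lemma shows that $p$ is small near the true value $\theta$.

**Lemma 1.** *For every state $\rho$ and every $z\in\mathbb C$, we have $\langle p(z)^\dagger p(z)\rangle_\rho\le\mathbb E\,|z-f(\rho+aZ)|^{2k}$. Consequently,*
$$
\langle L(y,r)\rangle_\rho\le\left(1+\frac{|y-\theta|+\gamma}{r}\right)^{2k}.
$$

The proof, in Appendix C.1, uses the Gaussian representation of symmetric tensors (Bargmann, 1961).

A monic scalar polynomial cannot be small on two distant circles, since most of its roots would have to be close to both. The next lemma is an operator version of this fact, and it requires no commutativity.

**Lemma 2.** *For real $y\ne y'$ and $r,r'>0$,*
$$
L(y,r)^{-1}\preceq\left(\frac{r+r'}{|y-y'|}\right)^kL(y',r').
$$

Lemma 2 is proved in Appendix C.2. To evaluate $\gamma$ for trace powers, we need a Gaussian chaos bound of the type studied by Latała (2006). We give a direct proof in Appendix C.3.

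**Lemma 3.** *Let $\nu(A)=\|A\|_2+\sqrt k\,\|A\|_\infty$. For fixed matrices $A_1,\dots,A_l$ with $1\le l\le m$,*
$$
\big\|\operatorname{tr}(A_1GA_2G\cdots A_lG)\big\|_{L^{2k}}\lesssim\sqrt k\prod_{i=1}^l\|A_i\|_2+\prod_{i=1}^l\nu(A_i).
$$

The product of Hilbert–Schmidt norms is multiplied by $\sqrt k$ only. Splitting the copies into $k$ groups, as repetition does, would multiply the corresponding term by $k^{l/2}$.

## 5 High-confidence measurements for polynomial functionals

We now convert Lemmas 1 and 2 into measurements. None of them depends on the unknown state.

**Theorem 1.** *There is a universal constant $C_0$ such that the following holds for every Hermitian $H$ on $m$ copies and every $k\ge2$ with $mk\le n$.*

*(i) For every $y\in\mathbb R$ and $r>0$, there is a test which accepts every $\rho$ with $\max(|\theta-y|,\gamma)\le r$, and rejects every $\rho$ with $|\theta-y|\ge C_0(r+\gamma)$, each with probability at least $1-e^{-k}$.*

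*(ii) For every $r>0$, there is a measurement whose outcome $\widehat\theta$ satisfies $\mathbb P(|\widehat\theta-\theta|>C_0r)\le e^{-k}$ for every $\rho$ with $\gamma\le r$.*

*(iii) Suppose that $U_1,\dots,U_k$ commute. Measure them jointly, substitute the outcomes in (1), and let $\widehat\theta$ be a median of the real parts of the $k$ roots. Then $\mathbb P(|\widehat\theta-\theta|>4e\gamma)\le e^{-k}$ for every $\rho$.*

The proof is in Appendix C.4. The test in (i) accepts with the operator $(I+\eta L(y,r))^{-1}$ for a suitable $\eta$. For (ii), we add up the operators $L(y,r)^{-1}$ along a grid and apply an operator monotone function to the partial sums. Adding noncommuting tests in this way is in the spirit of the quantum OR bound of Harrow et al. (2017). The estimator in (iii) needs no knowledge of $\gamma$.

## 6 Minimax optimal Rényi entropy estimation

Our estimator takes $k=\lceil t\rceil$ and draws $\lambda$ by weak Schur sampling. It computes a median $\widehat\theta$ of the real parts of the roots of $p_\lambda$ in (2). It returns $\widehat S=\ln(\widehat\theta)/(1-m)$, or $0$ if $\widehat\theta\le0$.

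**Theorem 2.** *For every integer $m\ge2$ there are constants $C_m,c_m,\varepsilon_m>0$ such that the following holds with*
$$
N=d^{1-1/m}\,\frac t{\varepsilon^2}+d^{2-2/m}\Big(\frac t{\varepsilon^2}\Big)^{1/m}.
$$

*(i) If $\varepsilon\in(0,1]$ and $n\ge C_mN$, then $\mathbb P(|\widehat S-S_m(\rho)|>\varepsilon)\le\delta$ for every state on $\mathbb C^d$. The same guarantee holds for every state with $S_m(\rho)\le\ln d$, in any finite dimension.*

*(ii) If $\varepsilon\in(0,\varepsilon_m]$, then every measurement with this guarantee on $\mathbb C^d$ uses at least $c_mN$ copies.*

The two parts are proved in Appendices C.5 and C.6. The second term of the lower bound comes from adding about $\sqrt t$ spikes of height about $n^{-1/2}$, in random directions, to the maximally mixed state. The theorem shows that confidence $1-\delta$ costs as much as replacing $\varepsilon$ by $\varepsilon/\sqrt t$ at constant confidence. For $\varepsilon^2d\ge1$, there are two regimes.

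> - If $t\le\varepsilon^2d$, the second term dominates. The number of copies grows as $t^{1/m}$, and repetition loses a factor $t^{1-1/m}$.
> - If $t\ge\varepsilon^2d$, the first term dominates. Diagonal states are then as hard as general ones, and repetition loses a factor $(\varepsilon^2d)^{1-1/m}$.

The polynomial $p_\lambda$ can be computed in time polynomial in $n$, for every $\delta$. Define $h_i(x)$ by $\sum_ih_i(x)w^i=\exp(w+xw^m/m)$, with $h_i=0$ for $i<0$. The Frobenius and Jacobi–Trudi formulas (Macdonald, 1995) give
$$
\det\big(h_{\lambda_i-i+i'}(x)\big)_{i,i'}=\sum_j\frac{\chi^\lambda(m^j,1^{n-mj})}{m^j\,j!\,(n-mj)!}\,x^j.
$$
Hence a single determinant yields all the characters in (2).

## 7 High-confidence state certification

We apply Theorem 1 (i) to the Bures $\chi^2$-divergence, which is the functional used for certification by Bădescu et al. (2019).

**Theorem 3.** *Let $\varepsilon\in(0,1]$.*

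*(i) Every state $\sigma$ on $\mathbb C^d$ can be certified with*
$$
O\left(\frac{d\sqrt t+t}{\varepsilon^2}+\frac{t\sqrt d}{\varepsilon}\right)
$$
*copies. This is $O\big((d\sqrt t+t)/\varepsilon^2\big)$ whenever $t\le d/\varepsilon^2$ or $\varepsilon\le d^{-1/2}$.*

*(ii) For all $d$, $\varepsilon$ and $\delta$, the copy complexity of mixedness testing is $\Theta\big((d\sqrt t+t)/\varepsilon^2\big)$.*

For comparison, repetition gives $O(dt/\varepsilon^2)$. The proof is in Appendix C.7. To remove the last term when $\sigma=I/d$, we reduce to a single alternative by majorization, as Diakonikolas et al. (2018) do for distributions. The lower bound uses the instance of O'Donnell and Wright (2015).

## A Results used in the proofs

The constants $c$ and $C$ below are universal.

**(F1) Landau's inequality.** If $q(z)=\alpha\prod_{j=1}^k(z-z_j)$, then
$$
|\alpha|^2\prod_{j=1}^k\max\left(1,\frac{|z_j-y|}r\right)^2\le r^{-2k}\int_0^1|q(y+re^{2\pi ix})|^2dx.
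$$
This is Jensen's formula followed by the inequality between geometric and arithmetic means.

**(F2) Gaussian inequalities** (Vershynin, 2018). The complex versions follow by separating real and imaginary parts.

- Concentration: if $\phi$ is real and $\ell$-Lipschitz for $\|\cdot\|_2$, then $\|\phi(G)-\mathbb E\phi(G)\|_{L^{2k}}\le C\ell\sqrt k$.
- Chevet's inequality: $\mathbb E\|BGA\|_\infty\le C(\|B\|_2\|A\|_\infty+\|B\|_\infty\|A\|_2)$.
- Hanson–Wright inequality: $\|g^\top Kg\|_{L^{2k}}\le C(\sqrt k\|K\|_2+k\|K\|_\infty)$ for a standard complex Gaussian vector $g$.

**(F3) Unitary concentration** (Meckes and Meckes, 2013). If $V$ is a Haar unitary on $\mathbb C^d$ and $\phi$ is real and $\ell$-Lipschitz for $\|\cdot\|_2$, then $\mathbb P(|\phi(V)-\mathbb E\phi(V)|\ge x)\le2e^{-cdx^2/\ell^2}$.

**(F4) Majorization.** If the spectrum of $\rho$ majorizes that of $\tau$, then $\lambda\sim\mathrm{SW}_\rho$ and $\mu\sim\mathrm{SW}_\tau$ can be coupled so that $\lambda$ majorizes $\mu$ (O'Donnell and Wright, 2016). If $\lambda$ majorizes $\mu$, where both are partitions of $n$ with at most $d$ rows, then $s_\lambda(x)/s_\lambda(1^d)\ge s_\mu(x)/s_\mu(1^d)$ for all $x\in[0,\infty)^d$ (Sra, 2016).

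**(F5) Mean value property.** Let $X$ be a complex Gaussian vector whose law is invariant under multiplication by a phase. Then $\mathbb E\,\Psi(X)=\Psi(0)$ for every holomorphic polynomial $\Psi$, and homogeneous holomorphic polynomials of different degrees in $X$ are orthogonal.

Since $\sqrt\rho\,G=Z+\xi\rho$, (F5) gives $\mathbb E[\Psi(\sqrt\rho\,G)\mid Z]=\Psi(Z)$. By Jensen's inequality,
$$
\|\Psi(Z)\|_{L^{2k}}\le\|\Psi(\sqrt\rho\,G)\|_{L^{2k}}. \tag{3}
$$

## B Discussions

All our measurements act jointly on the $n$ copies, and the lower bounds hold against arbitrary joint measurements. We have not optimized the dependence on $m$. The measurements of Theorem 1 (i) and (ii) take the radius $r$ as an input, and we do not claim that they have efficient circuits for general $H$. For a general reference state $\sigma$, we do not know whether the term $t\sqrt d/\varepsilon$ in Theorem 3 (i) can always be removed. It matters only when $\delta<e^{-d/\varepsilon^2}$ and $\varepsilon>d^{-1/2}$.

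## C Proofs

### C.1 Proof of Lemma 1

We first show that every operator $X$ with $\mathcal S(X)=X$ satisfies
$$
\mathbb E\,|\operatorname{tr}(XG^{\otimes n})|^2=n!\,\|X\|_2^2. \tag{4}
$$
Expand $X$ in tensor products of matrix units. By symmetry, each coefficient $X_\beta$ depends only on the vector $\beta$ of multiplicities of the units, and it occurs $n!/\beta!$ times. Therefore
$$
\operatorname{tr}(XG^{\otimes n})=\sum_\beta\frac{n!}{\beta!}X_\beta\prod_{i,j}G_{ji}^{\beta_{ij}}.
$$
The monomials are orthogonal, with squared norms $\beta!$. The left side of (4) is thus $n!\sum_\beta(n!/\beta!)|X_\beta|^2$, as claimed.

Now let $B=(zI-H)^{\otimes k}\otimes I$ and $X=p(z)\sqrt\rho^{\,\otimes n}=\mathcal S(B\sqrt\rho^{\,\otimes n})$. Define
$$
\Phi(A)=\operatorname{tr}(BA^{\otimes n})=\big(z(\operatorname{tr}A)^m-f(A)\big)^k(\operatorname{tr}A)^{n-mk}.
$$
Since $G^{\otimes n}$ commutes with permutations, $\operatorname{tr}(XG^{\otimes n})=\Phi(\sqrt\rho\,G)=\Phi(\xi\rho+Z)$. The polynomial $\Phi$ is homogeneous of degree $n$, so
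$$
\Phi(\xi\rho+Z)=\sum_{l=0}^n\xi^{n-l}\Phi_l(Z),
$$
where $\Phi_l$ is homogeneous of degree $l$. By (4) and the independence of $\xi$ and $Z$,
$$
\langle p(z)^\dagger p(z)\rangle_\rho=\|X\|_2^2=\sum_{l=0}^n\frac{(n-l)!}{n!}\,\mathbb E|\Phi_l(Z)|^2.
$$
The geometric mean of $n,n-1,\dots,n-l+1$ is at least $(n!)^{1/n}\ge n/e$. Hence $(n-l)!/n!\le a^{2l}$, and (F5) gives
$$
\langle p(z)^\dagger p(z)\rangle_\rho\le\sum_la^{2l}\,\mathbb E|\Phi_l(Z)|^2=\mathbb E|\Phi(\rho+aZ)|^2.
$$
As $\operatorname{tr}(\rho+aZ)=1$, we have $\Phi(\rho+aZ)=(z-f(\rho+aZ))^k$. This proves the first claim.

By Minkowski's inequality, the bound is at most $(|z-\theta|+\gamma)^{2k}$. Averaging over the circle $|z-y|=r$ proves the second claim. ∎

### C.2 Proof of Lemma 2

Write $L=L(y,r)$, $L'=L(y',r')$ and $D=|y-y'|$. For unit vectors $u$ and $u'$, let $\psi=L^{-1/2}u$ and $\psi'=L'^{-1/2}u'$. Both have norm at most one, because $L,L'\succeq I$.

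Consider the scalar polynomial $q(z)=\psi'^\dagger p(z)\psi$. Its coefficient of $z^k$ is $\alpha=\psi'^\dagger\psi$. Since $p(z)^\dagger=p(\bar z)$, we have both
$$
|q(z)|\le\|p(z)\psi\|\qquad\text{and}\qquad|q(z)|\le\|p(\bar z)\psi'\|.
$$
By the first bound, the right side of (F1) for the circle $(y,r)$ is at most $\psi^\dagger L\psi=1$. The circle $(y',r')$ is invariant under conjugation. By the second bound, the right side of (F1) for that circle is therefore at most $\psi'^\dagger L'\psi'=1$.

Suppose that $\alpha\ne0$, and let $z_1,\dots,z_k$ be the roots of $q$. Put $w_j=\max(1,|z_j-y|/r)$ and $w_j'=\max(1,|z_j-y'|/r')$. Then (F1) gives $|\alpha|\prod_jw_j\le1$ and $|\alpha|\prod_jw'_j\le1$. Moreover,
$$
D\le rw_j+r'w_j'\le(r+r')\,w_jw_j'\qquad\text{for every }j.
$$
It follows that $|\alpha|^2\le((r+r')/D)^k$, which also holds when $\alpha=0$.

Taking the supremum over $u$ and $u'$ gives $\|L'^{-1/2}L^{-1/2}\|_\infty^2\le((r+r')/D)^k$. Equivalently, $L'^{-1/2}L^{-1}L'^{-1/2}\preceq((r+r')/D)^kI$, which is the claim. ∎

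### C.3 Proof of Lemma 3

Let $G_1,\dots,G_l$ be independent copies of $G$, and realize $G$ as $l^{-1/2}\sum_iG_i$. The residuals $G_i-G/\sqrt l$ are jointly phase invariant and independent of $G$. By (F5),
$$
\mathbb E\big[\operatorname{tr}(A_1G_1\cdots A_lG_l)\mid G\big]=l^{-l/2}\operatorname{tr}(A_1G\cdots A_lG).
$$
By Jensen's inequality, it therefore suffices to bound $\operatorname{tr}(B_lG_l)$, where $B_1=A_1$ and $B_{j+1}=B_jG_jA_{j+1}$.

For fixed $A$ and $B$, both $\|BGA\|_2$ and $\|BGA\|_\infty$ are $\|B\|_\infty\|A\|_\infty$-Lipschitz in $G$. Also, $\mathbb E\|BGA\|_2^2=\|B\|_2^2\|A\|_2^2$. Concentration and Chevet's inequality (F2) give
$$
\big\|\,\|BGA\|_2\big\|_{L^{2k}}\le\|B\|_2\|A\|_2+Ck^{-1/2}\nu(B)\nu(A),
\qquad
\|\nu(BGA)\|_{L^{2k}}\le C\nu(B)\nu(A).
$$
We apply these bounds conditionally on $B_j$. By induction on $j$,
$$
\|\nu(B_j)\|_{L^{2k}}\lesssim\prod_{i\le j}\nu(A_i),\qquad
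\big\|\,\|B_j\|_2\big\|_{L^{2k}}\lesssim\prod_{i\le j}\|A_i\|_2+k^{-1/2}\prod_{i\le j}\nu(A_i).
$$
Given $B_l$, the variable $\operatorname{tr}(B_lG_l)$ is complex Gaussian with variance $\|B_l\|_2^2$. Its conditional $L^{2k}$ norm is $(k!)^{1/(2k)}\|B_l\|_2\le\sqrt k\,\|B_l\|_2$, and the lemma follows. ∎

### C.4 Proof of Theorem 1

By Lemma 1,
$$
\langle L(y,r)\rangle_\rho\le9^k\qquad\text{if }\max(|y-\theta|,\gamma)\le r. \tag{5}
$$
The same lemma gives $\langle L(\theta,r')\rangle_\rho\le4^k$ for every positive $r'\ge\gamma$. With Lemma 2, this yields
$$
\langle L(y,r)^{-1}\rangle_\rho\le\left(\frac{4(r+r')}{|y-\theta|}\right)^k\qquad\text{for every positive }r'\ge\gamma. \tag{6}
$$

**(i)** Let $\eta=(9e)^{-k}$ and $L=L(y,r)$, and accept with the operator $T=(I+\eta L)^{-1}$. We have $0\preceq T\preceq I$, $I-T\preceq\eta L$ and $T\preceq\eta^{-1}L^{-1}$.

If $\max(|\theta-y|,\gamma)\le r$, then (5) bounds the probability of rejection by $e^{-k}$. For any state, (6) with $r'=r+\gamma$ bounds the probability of acceptance by $\big(72e(r+\gamma)/|y-\theta|\big)^k$. This is at most $e^{-k}$ when $|y-\theta|\ge72e^2(r+\gamma)$.

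**(ii)** Choose an integer $J$ with $Jr\ge\|H\|_\infty$, so that $|\theta|\le Jr$ for every state. Let $\eta=(18e)^{-k}$. For $-J\le j<J$, define
$$
\Sigma_j=\sum_{i=-J}^jL(ir,r)^{-1},\qquad E_j=I-\eta(\eta I+\Sigma_j)^{-1},
$$
and set $E_{-J-1}=0$ and $E_J=I$. Inversion reverses the order of positive definite matrices, so the $E_j$ are nondecreasing. Thus the operators $M_j=E_j-E_{j-1}$, for $|j|\le J$, form a measurement. On outcome $j$ we return $\widehat\theta=jr$, so that $\mathbb P(\widehat\theta\le jr)=\langle E_j\rangle_\rho$.

Suppose that $\gamma\le r$, and pick an index $i$ with $|ir-\theta|\le r$. Then $I-E_i\preceq\eta L(ir,r)$, and (5) gives
$$
\mathbb P(\widehat\theta>\theta+r)\le(2e)^{-k}\le e^{-k}/2.
$$
For the other tail, let $\Lambda=(288e^2)^2$. Every index $j$ with $jr\le\theta-\Lambda r$ satisfies $j<J$, so $E_j\preceq\eta^{-1}\Sigma_j$. Using (6) with $r'=r$, and $k\ge2$, we obtain
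$$
\mathbb P(\widehat\theta\le\theta-\Lambda r)\le\eta^{-1}8^k\sum_{l\ge0}(\Lambda+l)^{-k}\le2(144e)^k\Lambda^{-k/2}=2(2e)^{-k}\le e^{-k}/2.
$$
Parts (i) and (ii) therefore hold with $C_0=\Lambda$.

**(iii)** Fix $r'>\gamma$. On each joint eigenspace of the $U_j$, the polynomial $p$ is a monic scalar polynomial, and $L(\theta,r')$ equals the right side of (F1) for it. This scalar has mean at most $4^k$. By Markov's inequality and (F1), with probability at least $1-e^{-k}$ the observed roots satisfy
$$
\prod_j\max(1,|z_j-\theta|/r')^2\le(4e)^k.
$$
On this event, fewer than $k/2$ roots are farther than $4er'$ from $\theta$. Every median of the real parts is then within $4er'$ of $\theta$. Letting $r'$ decrease to $\gamma$ completes the proof. ∎

### C.5 Proof of Theorem 2 (i)

Let $s=\theta^{1/m}$, where $\theta=\operatorname{tr}\rho^m$, and let $\zeta=\varepsilon^2/k$. We have $\|\rho\|_\infty\le s\le1$. The assumption $S_m(\rho)\le\ln d$ means that $s\ge d^{-(1-1/m)}$. For any given $K\ge m$, a large enough $C_m$ therefore ensures that
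$$
\frac nK\ge\max\left(\frac1{s\zeta},\ \frac1{s^2\zeta^{1/m}}\right). \tag{7}
$$
In particular, $n\ge mk$.

By (3), $\gamma\le\|\operatorname{tr}(\rho+a\sqrt\rho\,G)^m-\theta\|_{L^{2k}}$. Expanding the power and using cyclicity of the trace gives $2^m-1$ terms of the form
$$
\operatorname{tr}(A_{b_1}G\cdots A_{b_l}G),\qquad A_b=a\rho^{\,b-1/2},\qquad b_i\ge1,\qquad b_1+\dots+b_l=m.
$$

We claim that
$$
\operatorname{tr}\rho^{2b-1}\le\frac nK\,s^{2b}\zeta^{b/m}\qquad\text{for }1\le b\le m.
$$
For $b=1$, this is the second bound in (7). For $b=m$, it follows from $\operatorname{tr}\rho^{2m-1}\le s^{2m-1}$ and the first bound in (7). The left side is log-convex in $b$ and the right side is log-linear, which proves the claim. The first bound in (7) also gives $k\|\rho\|_\infty^{2b-1}\le(n/K)s^{2b}\varepsilon^2$.

Since $a^2=e/n$ and $\zeta\le\varepsilon^2\le1$, we deduce that
$$
\|A_b\|_2\lesssim K^{-1/2}s^b\zeta^{b/(2m)},\qquad\nu(A_b)\lesssim K^{-1/2}s^b\varepsilon^{b/m}.
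$$
Applying Lemma 3 to each term gives
$$
\gamma\lesssim K^{-1/2}s^m\big(\sqrt{k\zeta}+\varepsilon\big)=2K^{-1/2}\varepsilon\theta.
$$
Choose $K$ so that $4e\gamma\le\varepsilon\theta/2$. By Theorem 1 (iii), $|\widehat\theta/\theta-1|\le\varepsilon/2$ with probability at least $1-\delta$. On this event, $|\widehat S-S_m(\rho)|\le|\ln(\widehat\theta/\theta)|\le\varepsilon$. ∎

### C.6 Proof of Theorem 2 (ii)

We use the second moment method; see O'Donnell and Wadhwa (2025) for a general quantum formulation. A constant number of repetitions reduces a failure probability of $1/3$ to $e^{-16}$, so we may assume that $t\ge16$.

Let $\omega=e^{3(m-1)\varepsilon}-1$, and choose $\varepsilon_m$ so that $\omega\le(1+4^m)^{-1}$. Then $\omega\lesssim\varepsilon$. If two trace powers have ratio at least $1+\omega$, the entropies differ by at least $3\varepsilon$. Thresholding the estimator then gives a test with both errors at most $\delta$.

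**Spiked states.** For a projector $P$ of rank $v\le d/2$ and for $0\le u\le1/v$, let
$$
\rho_{P,u}=(1-uv)\,I/d+uP.
$$
This state has $v$ eigenvalues $1/d+u(1-v/d)$, and the others equal $1/d-uv/d$. For $x,w\ge0$ we have $(x+w)^m\ge x^m+mx^{m-1}w+w^m$. For $0\le w\le x$ we have $(x-w)^m\ge x^m-mx^{m-1}w$. The linear terms cancel when we sum over the eigenvalues, so
$$
\operatorname{tr}\rho_{P,u}^m\ge d^{1-m}+v(u/2)^m. \tag{8}
$$

**The first term.** Fix a diagonal $P$ of rank one, and let $F(u)=\operatorname{tr}\rho_{P,u}^m$. Set
$$
u_0=\tfrac12d^{-(1-1/m)},\qquad\beta=(1+4^m)\omega\le1,\qquad u_1=(1+\beta)u_0.
$$
By (8), $F(u_0)-F(0)\ge4^{-m}F(0)$, and hence $F(u_0)-F(0)\ge F(u_0)/(1+4^m)$. Convexity of $F$ gives
$$
F(u_1)-F(u_0)\ge\beta\big(F(u_0)-F(0)\big)\ge\omega F(u_0).
$$
So the estimator distinguishes $\rho_{P,u_0}$ from $\rho_{P,u_1}$.

A copy of $\rho_{P,u}$ can be prepared from one toss of a coin with bias $u$. Thus $n$ tosses distinguish the biases $u_0$ and $u_1$ with both errors at most $\delta$. The $\chi^2$-divergence of the second coin from the first is at most $2\beta^2u_0$. The Cauchy–Schwarz inequality gives $1/4\le\delta(1+2\beta^2u_0)^n$. Therefore $n\gtrsim d^{1-1/m}t/\varepsilon^2$.

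**A mixture bound.** Let $P$ and $P'$ be i.i.d. random projectors of rank $v$. Put $\bar\rho=\mathbb E\,\rho_{P,u}^{\otimes n}$ and $W=d\operatorname{tr}(PP')$. Suppose that $0\preceq T\preceq I$ satisfies $\langle T\rangle_{I/d}\le\delta$ and $\operatorname{tr}(T\bar\rho)\ge1/2$. Then
$$
1/4\le\operatorname{tr}(T^2)\operatorname{tr}(\bar\rho^{\,2})\le\delta\,d^n\operatorname{tr}(\bar\rho^{\,2}).
$$
Since $d\operatorname{tr}(\rho_{P,u}\rho_{P',u})=1+u^2(W-v^2)$, we obtain
$$
e^t/4\le\mathbb E\big(1+u^2(W-v^2)\big)^n\le\mathbb E\exp\big(nu^2(W-v^2)\big). \tag{9}
$$

For uniformly random projectors, $W$ has the law of $d\|P_0VP_0\|_2^2$, where $P_0$ is a fixed projector of rank $v$ and $V$ is a Haar unitary. We have $\mathbb EW=v^2$ and $W\le dv$. As a function of $V$, $\sqrt W$ is $\sqrt d$-Lipschitz, and so $W$ is $2d\sqrt v$-Lipschitz. Also, $W\le2v^2+2(\sqrt W-\mathbb E\sqrt W)^2$. By (F3), there are universal constants $c_1,C_1>0$ such that
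$$
\mathbb E\,e^{c_1W}\le2e^{v^2},\qquad\mathbb E\,e^{x(W-v^2)}\le e^{C_1x^2dv}\quad\text{for all }x\ge0. \tag{10}
$$

**The second term.** If $t>\varepsilon^2d$, the first term of $N$ is the larger one and we are done. Otherwise, take
$$
v=\lfloor\sqrt t/2\rfloor,\qquad u=2\big(\omega d^{1-m}/v\big)^{1/m}.
$$
Then $\sqrt t/4\le v\le d/2$ and $uv=2\omega^{1/m}(v/d)^{1-1/m}\le1$. By (8), $\operatorname{tr}\rho_{P,u}^m\ge(1+\omega)d^{1-m}$ for every $P$. The estimator therefore yields a test $T$ for which (9) holds with uniformly random projectors.

If $nu^2\le c_1$, then (9) and (10) give $e^t/4\le2e^{t/4}$, which is false for $t\ge16$. Hence
$$
n>c_1u^{-2}\gtrsim d^{2-2/m}(t/\varepsilon^2)^{1/m}.\qquad∎
$$

### C.7 Proof of Theorem 3

Throughout this proof, $k=\lceil t\rceil+1$.

**(i)** Replace each copy by $I/d$ with probability $1/2$, and change $\sigma$ accordingly. We may then assume that $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_i\ge1/(2d)$, and that $\Delta=\rho-\sigma$ satisfies $\|\Delta\|_1\ge\varepsilon/2$ under the alternative. Let
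$$
w_{ij}=\frac2{\sigma_i+\sigma_j},\qquad Q(A,B)=\sum_{i,j}w_{ij}A_{ij}B_{ji},\qquad H=\sum_{i,j}w_{ij}\,X_{ij}\otimes X_{ji},
$$
where $X_{ij}=e_je_i^\top-\sigma_i\mathbf 1\{i=j\}I$. The operator $H$ is Hermitian, and $f(A)=Q(A-\sigma,A-\sigma)$ whenever $\operatorname{tr}A=1$. In particular, $\theta=\sum_{i,j}w_{ij}|\Delta_{ij}|^2$. With $Y=\operatorname{sign}(\Delta)$, the Cauchy–Schwarz inequality gives
$$
\|\Delta\|_1^2=(\operatorname{tr}Y\Delta)^2\le\theta\sum_{i,j}\frac{|Y_{ij}|^2}{w_{ij}}=\theta\operatorname{tr}(\sigma Y^2)\le\theta.
$$

We next bound $\gamma$. We have $f(\rho+aZ)-\theta=2aQ(\Delta,Z)+a^2Q(Z,Z)$. By (3), we may replace $Z$ by $\sqrt\rho\,G$ on the right side.

Let $\Gamma$ be the linear map $G\mapsto\big(\sqrt{w_{ij}}\,(\sqrt\rho\,G)_{ij}\big)_{i,j}$ on $\mathbb C^{d^2}$. It acts column by column, so $\Gamma\Gamma^\dagger=\bigoplus_jD_j\rho D_j$ with $D_j=\operatorname{diag}(\sqrt{w_{1j}},\dots,\sqrt{w_{dj}})$. We have $\|D_j\sigma D_j\|_\infty\le2$. Moreover, $w_{ij}w_{i'j}\le2w_{ii'}/\sigma_j\le4d\,w_{ii'}$, which gives $\|D_j\Delta D_j\|_2^2\le4d\theta$. Therefore
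$$
\kappa:=\|\Gamma\Gamma^\dagger\|_\infty\le2+2\sqrt{d\theta},\qquad\|\Gamma\Gamma^\dagger\|_2\le2d(1+\sqrt\theta).
$$

The variable $Q(\Delta,\sqrt\rho\,G)$ is complex Gaussian with variance at most $\kappa\theta$. The variable $Q(\sqrt\rho\,G,\sqrt\rho\,G)$ is a quadratic form in $G$ with matrix $\Gamma^\top\Pi\Gamma$, where $\Pi$ exchanges the coordinates $(i,j)$ and $(j,i)$. This matrix has operator norm at most $\kappa$. By Hölder's inequality for Schatten norms, its Hilbert–Schmidt norm is at most $\|\Gamma\Gamma^\dagger\|_2$. The Hanson–Wright inequality (F2) now gives
$$
\gamma\lesssim\sqrt{\frac{\kappa\theta k}n}+\frac{d(1+\sqrt\theta)\sqrt k}n+\frac{\kappa k}n. \tag{11}
$$

If $\rho=\sigma$, then $\theta=0$ and $\gamma\le r:=C(d\sqrt k+k)/n$ for a universal $C$. Under the alternative, $\theta\ge\varepsilon^2/4$. Suppose that
$$
n\ge K\left(\frac{d\sqrt k+k}{\varepsilon^2}+\frac{k\sqrt d}\varepsilon\right)\qquad\text{with }K\ge1.
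$$
Then each of $r$, $\kappa k/n$ and $d(1+\sqrt\theta)\sqrt k/n$ is $\lesssim\theta/K$, so (11) gives $r+\gamma\lesssim\theta/\sqrt K$. For a large enough $K$, Theorem 1 (i) with $y=0$ provides the required test.

**(ii) Upper bound.** Let $\sigma=I/d$, for which no preliminary mixing is needed. Let $v=\lfloor d/2\rfloor\ge d/3$, and let $\tau=\rho_{P,u}$ with $P$ of rank $v$ and $u=\varepsilon/(6v)$. For the state $\tau$, we have $\theta\ge\|\tau-\sigma\|_1^2\ge\varepsilon^2/36$ and $\kappa=d\|\tau\|_\infty\le2$.

By (11), the test from (i) distinguishes $\sigma$ from $\tau$ with both errors at most $e^{-k}$ as soon as $n\ge K(d\sqrt k+k)/\varepsilon^2$, for a large universal $K$. Here $H=dR_{(12)}-I$, so the acceptance operator is a function of the partition $\lambda$. The likelihood ratio test, which rejects on
$$
\mathcal R=\{\lambda:\mathrm{SW}_\tau(\lambda)>\mathrm{SW}_\sigma(\lambda)\},
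$$
minimizes the sum of the two errors among such tests. That sum is therefore at most $2e^{-k}\le\delta$.

Now let $\rho$ satisfy $\|\rho-\sigma\|_1\ge\varepsilon$. Let $g(j)$ be the sum of its $j$ largest eigenvalues minus $j/d$. The function $g$ is concave, vanishes at $0$ and $d$, and has maximum at least $\varepsilon/2$. Hence $g(v)\ge(\varepsilon/2)(v/d)\ge\varepsilon/6$.

The corresponding function for $\tau$ is linear on $[0,v]$ and on $[v,d]$, and its value at $v$ is at most $uv=\varepsilon/6$. By concavity of $g$, the spectrum of $\rho$ majorizes that of $\tau$. By the second statement in (F4), the set $\mathcal R$ is closed upwards under majorization. By the first statement, $\mathrm{SW}_\rho(\mathcal R)\ge\mathrm{SW}_\tau(\mathcal R)\ge1-\delta$. The same test thus works for every alternative.

**(ii) Lower bound.** As in Appendix C.6, assume that $t\ge16$. Take $v=\lfloor d/2\rfloor$ and $u=\varepsilon/v$. Then $\|\rho_{P,u}-I/d\|_1=2uv(1-v/d)\ge\varepsilon$, so any valid test implies (9).

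For uniformly random $P$, the second bound in (10) gives $t-\ln4\le C_1n^2u^4dv$, and hence $n\gtrsim d\sqrt t/\varepsilon^2$. For a deterministic $P=P'$, we have $W=dv$. Then (9) gives $t-\ln4\le nu^2dv\le3n\varepsilon^2$, and hence $n\gtrsim t/\varepsilon^2$. ∎
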